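\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\pdet}{\operatorname{pdet}}
\newcommand{\score}{\texttt{PhaseScore}}
\newcommand{\pf}{\texttt{PhaseFilter}}
\newcommand{\rf}{\texttt{ReflectFilter}}

\title{Tight Online Coresets for Symmetric Tensor Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vectors in $\R^d$ arrive one at a time, and each must be weighted or discarded on arrival. The goal is to preserve the contraction of their $p$-th moment tensor on an unknown $k$-dimensional subspace. Earlier online coresets for this problem have size at least of order $d^{p/2}/\epsilon^2$. For every integer $p\ge3$ we give an algorithm that keeps $O_p(d^{p/2}\sqrt k\,\epsilon^{-1}\log2\kappa)$ vectors in expectation, where $\kappa$ is the online condition number. For $\epsilon\le k^{-1/2}$ we prove a lower bound that matches this up to a constant. A second algorithm covers larger $\epsilon$. It also reduces the dependence on $\log\kappa$ in online $\ell_p$ subspace embeddings to linear, for every real $p>2$. Offline, we show that the optimal size is $\Theta_p(\min\{d^{p/2}/\epsilon^2,\ d^{p/2}\sqrt k/\epsilon,\ d^p\})$, except for a gap of $O(\log d)$ in the first regime when $p$ is odd.
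\end{abstract}

\section{Introduction}
A long stream of rows $a_1,\dots,a_n\in\R^d$, forming a matrix $A$, can often be replaced by a few reweighted rows. For least squares it is enough that these rows preserve the quadratic form $\|Ax\|^2$. Methods for latent variable models ask for more. They factorize the moment tensor $\mathcal T=\sum_i a_i^{\otimes p}$ by power iteration, so their accuracy depends on the contraction $\mathcal T(x,\dots,x)=\sum_i(a_i^Tx)^p$ \cite{AGHKT}.

Chhaya, Choudhari, Dasgupta and Shit \cite{CCDS} posed the corresponding coreset problem. One chooses weights $w_i\ge0$, few of them nonzero. For any fixed $k$-dimensional subspace $Q$, with probability $0.99$, every $x\in Q$ should satisfy
\begin{align}
\Big|\sum_i(w_i-1)(a_i^Tx)^p\Big|&\le\epsilon\|Ax\|_p^p&&\text{(tensor contraction)},\label{eq:con}\\
\Big|\sum_i(w_i-1)|a_i^Tx|^p\Big|&\le\epsilon\|Ax\|_p^p&&\text{($\ell_p$ subspace embedding)}.\label{eq:lp}
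\end{align}
The algorithm knows $k$ but not $Q$. The two conditions coincide for even $p$. In that case the online algorithm of \cite{CCDS} keeps $\tilde O(d^{p/2}k/\epsilon^2)$ rows, and for odd $p$ it loses a further power of $n$. Woodruff and Yasuda \cite{WY} later obtained \eqref{eq:lp} online on all of $\R^d$ with $\tilde O(d^{p/2}/\epsilon^2)$ rows. Li \cite{Li} showed that this is nearly optimal for \eqref{eq:lp} when $p$ is not even.

We show that \eqref{eq:con} admits smaller coresets. The contraction is a linear function of $a_i^{\otimes p}$, so the error made on one row can be cancelled on later rows. This replaces the factor $k/\epsilon^2$ of \cite{CCDS} by its square root. Table~\ref{tab} compares the bounds.

\begin{table}[t]
\caption{Online coresets for fixed $p$: earlier work above, this paper below. Here $L=O(\log2\kappa)$, $\kappa'$ is a condition number of the lifted rows $a_i^{\otimes p/2}$, and $\tilde O$ hides further logarithms. The last two rows hide no logarithms.}\label{tab}
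\centering\scriptsize
\begin{tabular}{|l|l|l|l|l|}\hline
Algorithm&Guarantee&Sample size&Update time&Working space\\\hline\hline
\cite{CCDS}, even $p$&\eqref{eq:con}, \eqref{eq:lp}&$\tilde O(d^{p/2}k\epsilon^{-2})$&$d^2$ amortized&$d^p$\\
\cite{CCDS}, odd $p$&\eqref{eq:con}, \eqref{eq:lp}&$\tilde O(n^{(p-2)/(p^2+p)}d^{p/2+1/4}k^{5/4}\epsilon^{-2})$&$d^2$ amortized&$d^{p+1}$\\
\cite{CMP} on lifted rows, even $p$&\eqref{eq:con}, \eqref{eq:lp}&$O(d^{p/2}\epsilon^{-2}\log2\kappa')$&poly$(d)$&poly$(d)$\\
\cite{WY}&\eqref{eq:lp}&$\tilde O(d^{p/2}\epsilon^{-2}\log^{p/2}(n\kappa))$&poly$(d)$&poly$(d)$\\\hline\hline
\pf&\eqref{eq:con}, \eqref{eq:lp}&$O(d^{p/2}\epsilon^{-2}L\log(dL/\epsilon))$&$d^2$&$d^2$\\
\rf&\eqref{eq:con}&$O(d^{p/2}\sqrt k\,\epsilon^{-1}L)$&$d^p$&$d^p$\\
\pf+\rf&\eqref{eq:con}&$O(d^{p/2}\sqrt k\,\epsilon^{-1}L)$&$d^2$ amortized&$d^p$\\\hline
\end{tabular}
\end{table}

\paragraph{Our Contributions:}
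\begin{itemize}
\item Our main algorithm, \rf, achieves \eqref{eq:con} online with $O_p(d^{p/2}\sqrt k\,\epsilon^{-1}\log2\kappa)$ rows, for odd and even $p$ (Theorem~\ref{thm:rf}). Compared with $d^{p/2}\epsilon^{-2}\log2\kappa$, this saves a factor $1/(\epsilon\sqrt k)$. On long streams the amortized update time can be made $O(d^2)$ (Theorem~\ref{thm:comb}).
\item \pf\ achieves \eqref{eq:lp} for every real $p>2$, and \eqref{eq:con} for integer $p$, on all of $\R^d$ (Theorem~\ref{thm:pf}). It replaces the factor $\log^{p/2}(n\kappa)$ of \cite{WY} by $\log\kappa$, up to a factor $\log\log\kappa$.
\item Every online algorithm needs $\Omega_p(d^{p/2}\min\{\epsilon^{-2},\sqrt k/\epsilon\}\log\kappa)$ rows for \eqref{eq:con} (Theorem~\ref{thm:lb}). Hence \rf\ is optimal up to a constant when $\epsilon\le k^{-1/2}$. For larger $\epsilon$, \pf\ is within $O(\log(d\log\kappa))$ of optimal.
\item We determine the offline size in all three of its regimes, up to a constant for even $p$ (Theorems~\ref{thm:off} and~\ref{thm:lb}). In particular, $\ell_p$ subspace embeddings with $O_p(d^{(p+1)/2}/\epsilon)$ rows exist for even $p$. This improves on the known bound $\min\{d^{p/2}/\epsilon^2,d^p\}$ whenever $d^{-(p-1)/2}\ll\epsilon\ll d^{-1/2}$. For example, for $p=4$ and $\epsilon=1/d$ the bound drops from $d^4$ to $d^{3.5}$.
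\end{itemize}
Section~\ref{sec:pre} fixes notation and tools, and Section~\ref{sec:rel} reviews earlier work. The algorithms and theorems are in Section~\ref{sec:alg}, with the longer proofs deferred to Section~\ref{sec:proofs}. Section~\ref{sec:app} returns to latent variable models.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $M^\dagger$ for the pseudoinverse, and $\pdet M$ for the product of the nonzero eigenvalues (so $\pdet0=1$). A tensor of order $p$ is viewed as a vector in $\R^{d^p}$, and $\mathcal T(x_1,\dots,x_p)=\langle\mathcal T,x_1\otimes\dots\otimes x_p\rangle$. The Kronecker power of $M$ is $M^{\otimes p}$. Constants $C$ are absolute and constants $C_p$ depend only on $p$. Throughout, $\epsilon,\delta\in(0,1)$ and $1\le k\le d$. The stream is fixed in advance, zero rows are dropped, and running times count real arithmetic operations.

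\textbf{Coreset:} The coreset with weights $w_i$ has rows $w_i^{1/p}a_i$, and its size is the number of nonzero weights. An \emph{online} algorithm fixes $w_i$ permanently when $a_i$ arrives, without knowing where the stream ends. Working space excludes the output.

\textbf{Condition number:} Let $A_i$ consist of the first $i$ rows. The online condition number is $\kappa=\|A\|\max_i\|A_i^\dagger\|$. Let $h_i$ be the distance from $a_i$ to the span of the earlier rows. Our upper bounds use
\[
L=L(A)=2+\frac1d\log_2\frac{\pdet(A^TA)}{\prod_{i:h_i>0}h_i^2}\ \le\ 2+2\log_2\kappa .
\]
To check the inequality, suppose $h_i>0$ and take a unit vector $x$ in the row space of $A_i$ that is orthogonal to the earlier rows. Then $h_i=\|A_ix\|\ge1/\|A_i^\dagger\|$. There are $\operatorname{rank}A\le d$ such indices.

We use the following standard results.
\begin{theorem}[Gaussian estimates, see \cite{LT}]\label{thm:gauss}
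Let $g$ be a standard Gaussian vector.
\begin{enumerate}
\item[(a)] If $f$ is $b$-Lipschitz, then $\E e^{\lambda(f(g)-\E f(g))}\le e^{\lambda^2b^2/2}$. So the expected maximum of $N$ such functions is at most their largest mean plus $b\sqrt{2\ln N}$.
\item[(b)] (Dual Sudakov) If $U$ has $m$ rows of norm at most $1$, every subset of the unit ball contains a $t$-net of itself, for the seminorm $\|Ux\|_\infty$, of size at most $\exp(Ct^{-2}\ln(2+m))$.
\item[(c)] (Chevet, with (a)) For $p\ge2$, a standard Gaussian $H\times d$ matrix $X$ has $\E\sup_{\|x\|=1}\|Xx\|_p^p\le C_p(d^{p/2}+H)$.
\item[(d)] (Symmetrization) Independent bounded processes $X_i$, independent of $g$, satisfy $\E\sup_x|\sum_i(X_i(x)-\E X_i(x))|\le3\,\E\sup_x|\sum_ig_iX_i(x)|$.
\end{enumerate}
\end{theorem}
\begin{theorem}[Talagrand's inequality, see \cite{Massart}]\label{thm:tal}
Let $X_i$ be independent centered continuous processes on $K\subseteq\R^d$, with $|X_i(x)|\le b$ and $\sum_i\operatorname{Var}X_i(x)\le v$ for all $x$. Then $Y=\sup_K|\sum_iX_i(x)|$ satisfies $\Pr[Y>C(\E Y+\sqrt{vt}+bt)]\le e^{-t}$ for $t>0$.
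\end{theorem}
\begin{theorem}[Lewis weights \cite{Lewis,CP}]\label{thm:lewis}
There are $l_i\in(0,1]$ with $\sum_il_i\le d$ such that $l_i=(a_i^TM^\dagger a_i)^{p/2}$, where $M=\sum_il_i^{1-2/p}a_ia_i^T$.
\end{theorem}

\section{Related Work}\label{sec:rel}
Offline $\ell_p$ embeddings with $\tilde O(d^{p/2}/\epsilon^2)$ rows are classical \cite{BLM,LT}. For even $p$, Schechtman \cite{Sch} removed the logarithms by applying spectral sparsification \cite{BSS} to the lifted rows. For all $p>2$, the size $O_{p,\epsilon}(d^{p/2})$ was obtained recently \cite{PT,DK}. Building on \cite{LWW}, Li \cite{Li} proved a lower bound of $d^{p/2}/(\epsilon^2\operatorname{polylog}(1/\epsilon))$ for \eqref{eq:lp} on $\R^d$, when $p>2$ is not even and $d\ge C_p\log(1/\epsilon)$. With our upper bound, this shows that for odd $p$ tensor contraction needs strictly fewer rows than $\ell_p$ embedding. Our hard instance uses nearly orthogonal clusters and tests a first derivative at the center of a cluster. Similar devices appear in \cite{Li} and \cite[Example 4.2]{DKM}.

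Online row sampling and its determinant potential are due to Cohen, Musco and Pachocki \cite{CMP}. Our scores are the online Lewis weights of Woodruff and Yasuda \cite{WY} with one change: the quadratic form is halved periodically. Streaming algorithms that may delete stored rows are studied in \cite{CWWZ,WWXZ}. For $|t|^p$, the sampling estimate behind \pf\ is due to Gu\'edon and Rudelson \cite{GR} and Kosov \cite{Kosov}. We include a short proof because we also need the signed version.

Discrepancy is known to give coresets of size about $\sqrt d/\epsilon$ with \emph{additive} error for bounded kernels \cite{PhT,KL,DM}. In \eqref{eq:con}, the error must instead be proportional to $\|Ax\|_p^p$, a norm that changes along the stream. Online vector balancing with subgaussian error was developed in \cite{ALS,KRR}. We take from Liu, Sah and Sawhney \cite{LSS} the idea of a walk that preserves a Gaussian law exactly; see also \cite{AA,AT}. Our transition is the reflection-maximal coupling of two Gaussians, familiar in Markov chain Monte Carlo \cite{BEZ}. We use it to select and weight rows, under a covariance that follows the online Lewis weights.

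\section{Algorithms and Guarantees}\label{sec:alg}
Both filters call the deterministic routine \score. It divides the stream into \emph{phases}, each of total score less than $2d+1\le3d$, and halves its matrix between phases. Rank-one updates of the pseudoinverse \cite{Meyer} implement it in $O(d^2)$ time per row.

\begin{algorithm}[H]
\caption{\score$(a_i)$, with persistent state initialized to $M=0$, $s=0$, $j=1$}
\begin{algorithmic}
\IF{$s\ge2d$}
\STATE $M=M/2$; $s=0$; $j=j+1$ \quad(row $i$ opens a new phase)
\ENDIF
\STATE $M_i=M$
\STATE $q_i=a_i^TM_i^\dagger a_i$ if $a_i\in\operatorname{range}M_i$, and $q_i=\infty$ otherwise
\STATE $l_i=\min\{1,q_i^{p/2}\}$; \quad $M_i'=M_i+l_i^{1-2/p}a_ia_i^T$
\STATE $M=M_i'$; \quad $s=s+l_i$
\STATE Return $l_i,j,M_i,M_i'$
\end{algorithmic}
\end{algorithm}
From now on, $\Gamma=2^{p/2}(3d)^{p/2-1}$.

\subsection{\pf}
The first filter samples rows independently. The constant $C_p$ below is sufficiently large.
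\begin{algorithm}[H]
\caption{\pf}
\begin{algorithmic}
\FOR{each row $a_i$}
\STATE Get $l_i,j$ from \score$(a_i)$
\STATE $\rho_j=C_p\epsilon^{-2}\ln(2dj/(\epsilon\delta))$; \quad $\pi_i=\min\{1,\rho_j\Gamma l_i\}$
\STATE Set $w_i=1/\pi_i$ with probability $\pi_i$, and $w_i=0$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}
\begin{theorem}\label{thm:pf}
Let $p>2$ be real. \pf\ uses $O(d^2)$ update time and working space, and its coreset has expected size $O_p\big(d^{p/2}\epsilon^{-2}L\log(dL/(\epsilon\delta))\big)$. With probability at least $1-\delta$, all $x\in\R^d$ satisfy \eqref{eq:lp}, and also \eqref{eq:con} if $p$ is an integer.
\end{theorem}

\subsection{\rf}
The second filter adds its errors to a Gaussian tensor, and chooses the weights so that the law of this tensor does not change. Discarding a row translates the tensor, and keeping a row reflects it. The next lemma describes one step.

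\begin{lemma}\label{lem:step}
Let $Z\sim N(0,\Sigma)$ and $0\ne v\in\operatorname{range}\Sigma$. Put $\tau=(v^T\Sigma^\dagger v)^{1/2}$ and $\theta=v^T\Sigma^\dagger Z$. Given $Z$, let $w=0$ with probability $\min\{1,e^{\theta-\tau^2/2}\}$, and let $w=1-2\theta/\tau^2$ otherwise. Then
\[
w\ge0,\qquad Z+(w-1)v\sim N(0,\Sigma),\qquad\Pr[w\ne0]\le\tau/\sqrt{2\pi}.
\]
\end{lemma}
\begin{proof}
The second choice occurs only if $\theta<\tau^2/2$, and then $w>0$. The variable $g=\theta/\tau$ is standard normal and $\E[gZ]=v/\tau$, so $Z-gv/\tau$ is independent of $g$. The update leaves this component unchanged. Let $\varphi$ be the standard normal density. The update replaces $g$ by $g-\tau$ with probability $\min\{1,\varphi(g-\tau)/\varphi(g)\}$, and by $-g$ otherwise. Since $\varphi$ is even, the new value has density
\[
\min\{\varphi(t+\tau),\varphi(t)\}+\big(\varphi(-t)-\varphi(-t-\tau)\big)_+=\varphi(t).
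\]
Finally, $\Pr[w\neq0]=\int_{-\infty}^{\tau/2}(\varphi(t)-\varphi(t-\tau))\,dt=\int_{-\tau/2}^{\tau/2}\varphi(t)\,dt\le\tau/\sqrt{2\pi}$.
\end{proof}

\begin{algorithm}[H]
\caption{\rf}
\begin{algorithmic}
\STATE $r=6\Gamma\epsilon^{-1}\sqrt{pk\ln(5p)+\ln(2/\delta)}$; \quad $\cZ=0\in\R^{d^p}$
\FOR{each row $a_i$}
\STATE Get $l_i,M_i,M_i'$ from \score$(a_i)$; if row $i$ opens a new phase, set $\cZ=2^{-p/2}\cZ$
\IF{$l_i=1$}
\STATE $w_i=1$
\ELSE
\STATE $\tau=rl_i$; \quad $\theta=r^2\langle\cZ,(M_i^\dagger a_i)^{\otimes p}\rangle$
\STATE Set $w_i=0$ with probability $\min\{1,e^{\theta-\tau^2/2}\}$, and $w_i=1-2\theta/\tau^2$ otherwise
\ENDIF
\STATE Draw an independent $\mathcal G_i\sim N\big(0,\ r^{-2}((M_i')^{\otimes p}-M_i^{\otimes p})\big)$
\STATE $\cZ=\cZ+(w_i-1)a_i^{\otimes p}+\mathcal G_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:rf}
Let $p\ge3$ be an integer. \rf\ is online, uses $O_p(d^p)$ update time and working space, and returns a coreset of expected size
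\[
O_p\Big(\frac{d^{p/2}\sqrt{k+\log(1/\delta)}}{\epsilon}\,L\Big).
\]
For every fixed $k$-dimensional subspace $Q$, with probability at least $1-\delta$, the error $\cE=\sum_i(w_i-1)a_i^{\otimes p}$ satisfies
\[
|\cE(x_1,\dots,x_p)|\le\epsilon\prod_{s=1}^p\|Ax_s\|_p\qquad\text{for all }x_1,\dots,x_p\in Q.
\]
In particular \eqref{eq:con} holds on $Q$, and so does \eqref{eq:lp} if $p$ is even.
\end{theorem}

\subsection{\pf+\rf}
As in \cite{CCDS}, the cheap filter can be placed before the expensive one. We run both with parameters $(\epsilon/3,\delta/2)$. The rescaled rows kept by \pf\ form the input of \rf, which has its own copy of \score.
\begin{theorem}\label{thm:comb}
For integer $p\ge3$, \pf+\rf\ is online and achieves \eqref{eq:con} on any fixed $k$-dimensional $Q$ with probability at least $1-\delta$. Its expected size and working space obey the bounds of Theorem~\ref{thm:rf}. Its expected total time is $O_p\big(nd^2+d^{3p/2}\epsilon^{-2}L\log(dL/(\epsilon\delta))\big)$.
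\end{theorem}
\begin{proof}
Let $B$ be the intermediate coreset, and apply Theorem~\ref{thm:rf} conditionally on $B$. If both stages succeed, the error is at most $\frac\epsilon3\|Ax\|_p^p+\frac\epsilon3\|Bx\|_p^p\le\epsilon\|Ax\|_p^p$. Every row with $h_i>0$ enters $B$ with weight $1$, so $B$ has the same row space and the same nonzero distances $h_i$ as $A$. Moreover, $\E B^TB=\sum_i\pi_i^{1-2/p}a_ia_i^T\preceq A^TA$. Concavity of $\log\det$ on the row space gives $\E L(B)\le L(A)$, which proves the size bound. The time is $O(d^2)$ per row of $A$ plus $O_p(d^p)$ per row of $B$.
\end{proof}

\subsection{Offline and streaming coresets}
The factor $L$ disappears when decisions may be postponed. Put
\[
S_p(d,k,\epsilon)=\min\big\{d^{p/2}\epsilon^{-2},\ d^{p/2}\sqrt k\,\epsilon^{-1},\ d^p\big\}.
\]
\begin{theorem}\label{thm:off}
For integer $p\ge3$, every $A$ has a random coreset that satisfies \eqref{eq:con} on each fixed $k$-dimensional $Q$ with probability at least $0.995$. Its expected size is $O_p(S_p(d,k,\epsilon))$ if $p$ is even or $\epsilon\le k^{-1/2}$, and $O_p(S_p(d,k,\epsilon)\log2d)$ otherwise.
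\end{theorem}
\begin{proof}
Take $l_i$ and $M$ from Theorem~\ref{thm:lewis}. Run either filter with these scores, a single phase, and $M_i=M_i'=M$. In \rf, start from $\cZ\sim N(0,r^{-2}M^{\otimes p})$. Both parts of Lemma~\ref{lem:dom} below hold with $F_1=M$, by the Cauchy--Schwarz and H\"older inequalities, and $\sum_il_i\le d$. The proofs in Sections~\ref{sec:pf} and~\ref{sec:rf} therefore apply. They give the sizes $O_p(d^{p/2}\epsilon^{-2}\log(2d/\epsilon))$ and $O_p(d^{p/2}\sqrt k/\epsilon)$. The first is needed only if $\epsilon>k^{-1/2}$, where its logarithm is $O(\log2d)$. For even $p$ the logarithm can be dropped \cite{Sch}. Finally, Carath\'eodory's theorem for cones represents $\mathcal T$ exactly with at most $d^p$ rows.
\end{proof}
A one-pass algorithm reaches the same final size, with success probability $0.99$, by storing the output of \pf\ and compressing it at the end.

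\subsection{Lower bounds}
\begin{theorem}\label{thm:lb}
For every integer $p\ge3$ there are $d_p$ and $\epsilon_p>0$ such that the following holds for $d\ge d_p$, $\epsilon\le\epsilon_p$ and $1\le k\le d$. Suppose an algorithm achieves \eqref{eq:con} with probability at least $0.99$ for every input and every fixed $k$-dimensional $Q$. It may use negative weights.
\begin{enumerate}
\item[(a)] On some input its expected size is $\Omega_p(S_p(d,k,\epsilon))$.
\item[(b)] If it is online, then for every $\kappa_0\ge(10d^p/\epsilon)^2$ there is a stream with $\kappa\le\kappa_0$ on which its expected size is $\Omega_p\big(d^{p/2}\min\{\epsilon^{-2},\sqrt k/\epsilon\}\log\kappa_0\big)$.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}
\subsection{\score}
Let $I_j$ be the set of rows in phase $j$. Let $F_j$ be the matrix $M_i'$ for the last $i\in I_j$, and let $F_0=0$. The first lemma shows the purpose of halving: the errors of all phases can be added without a factor that depends on their number.

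\begin{lemma}\label{lem:dom}
For every $x\in\R^d$:
\begin{enumerate}
\item[(a)] if $i\in I_j$ and $l_i<1$, then $|a_i^Tx|^p\le l_i(x^TF_jx)^{p/2}$;
\item[(b)] $\sum_j(x^TF_jx)^{p/2}\le\Gamma\|Ax\|_p^p$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) we have $a_i\in\operatorname{range}M_i$ and $q_i=l_i^{2/p}$. By Cauchy--Schwarz, $(a_i^Tx)^2\le q_i\,x^TM_ix\le q_i\,x^TF_jx$.

For (b), let $f_j=x^TF_jx$. H\"older's inequality and $\sum_{I_j}l_i\le3d$ give
\[
f_j=\tfrac12f_{j-1}+\sum_{i\in I_j}l_i^{1-2/p}(a_i^Tx)^2\le\tfrac12f_{j-1}+(3d)^{1-2/p}\Big(\sum_{i\in I_j}|a_i^Tx|^p\Big)^{2/p}.
\]
Taking $\ell_{p/2}$ norms over $j$, we get $\|f\|_{p/2}\le\frac12\|f\|_{p/2}+(3d)^{1-2/p}\|Ax\|_p^2$. Rearrange and raise to the power $p/2$.
\end{proof}

\begin{lemma}\label{lem:sum}
We have $\sum_il_i\le2dL$, and there are at most $L$ phases.
\end{lemma}
\begin{proof}
Let $W=\sum_il_i$. There are at most $W/(2d)$ halvings, and each divides $\pdet M$ by at most $2^d$. The range of $M$ is always the span of the rows seen so far. If $h_i>0$, then $l_i=1$, and taking a Schur complement shows that the update multiplies $\pdet M$ by $h_i^2$. This happens at most $d$ times. If $h_i=0$, the matrix determinant lemma gives the multiplier $1+l_i^{1-2/p}q_i\ge1+l_i\ge2^{l_i}$. At the end $M\preceq A^TA$, and the two have the same range. Hence
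\[
\log_2\pdet(A^TA)\ge\sum_{i:h_i>0}\log_2h_i^2+(W-d)-W/2 .
\]
So $W\le2d(L-1)$, and the number of phases is at most $1+W/(2d)\le L$.
\end{proof}

\subsection{\pf}\label{sec:pf}
Let $\phi(t)$ be $|t|^p$ or $\operatorname{sgn}(t)|t|^p$, applied coordinatewise, and let $\odot$ denote the coordinatewise product.

\begin{lemma}\label{lem:chain}
Let $p>2$ and let $U$ have $m$ rows of norm at most $1$. Let $K$ be a subset of the unit ball with $0\in K$ and $\|Ux\|_p^p\le R$ on $K$. Then $\E\sup_{x\in K}|\langle g,\phi(Ux)\rangle|\le C_p\sqrt{R\ln(2+m)}$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:gauss}(b) there are $2^{-s}$-nets $K_s\subseteq K$ with $\ln|K_s|\le C4^s\ln(2+m)$ and $K_0=\{0\}$. For $x\in K$, let $x_s\in K_s$ be a nearest point, and put
\[
T_s(x)=\phi(Ux_s)+\phi'(Ux_s)\odot U(x-x_s).
\]
Then $T_0(x)=0$ and $T_s(x)\to\phi(Ux)$. Also $T_{s+1}(x)-T_s(x)=\zeta+\Delta\odot U(x-x_{s+1})$, where
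\[
\zeta=\phi(Ux_{s+1})-\phi(Ux_s)-\phi'(Ux_s)\odot U(x_{s+1}-x_s),\qquad\Delta=\phi'(Ux_{s+1})-\phi'(Ux_s)
\]
depend only on the pair $(x_s,x_{s+1})$.

Let $t=2^{-s}$, $\beta=\min\{1,p/2-1\}$ and $\mu_i=\max\{|(Ux_s)_i|,|(Ux_{s+1})_i|\}\le1$. The $i$-th coordinate of $U(x_{s+1}-x_s)$ has absolute value at most $2\min\{t,\mu_i\}\le2t^\beta\mu_i^{1-\beta}$. Since $|\phi''(y)|\le p^2|y|^{p-2}$ and $p-1-\beta\ge p/2$, Taylor's theorem gives
\[
|\Delta_i|\le2p^2t^\beta\mu_i^{p/2},\qquad|\zeta_i|\le2p^2t^{1+\beta}\mu_i^{p/2}.
\]
As $\sum_i\mu_i^p\le2R$, we get $\|\Delta\|\le b$ and $\|\zeta\|\le tb$, where $b=3p^2t^\beta\sqrt R$. Now $|\langle g,T_{s+1}(x)-T_s(x)\rangle|$ is at most
\[
|\langle g,\zeta\rangle|+\sup\{|\langle g,\Delta\odot Uz\rangle|:\|z\|\le2,\ \|Uz\|_\infty\le t\}.
\]
This function of $g$ is $2tb$-Lipschitz, and its mean is at most $tb+2\E\|U^T(\Delta\odot g)\|\le3b$. By Theorem~\ref{thm:gauss}(a), its expected maximum over the pairs that occur is at most
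\[
3b+2tb\sqrt{2\ln(|K_s||K_{s+1}|)}\le Cp^22^{-s\beta}\sqrt{R\ln(2+m)}.
\]
Summing over $s\ge0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pf}]
Phase $j$ keeps at most $3d\Gamma\rho_j$ rows in expectation, so Lemma~\ref{lem:sum} gives the size bound. For correctness, define
\[
N_j(x)=\sum_{i\in I_j}|a_i^Tx|^p+\Gamma^{-1}(x^TF_jx)^{p/2}.
\]
Lemma~\ref{lem:dom}(b) gives $\sum_jN_j(x)\le2\|Ax\|_p^p$. It therefore suffices to bound the error of each phase $j$ by $\frac\epsilon2N_j(x)$.

Fix $j$ and write $\rho=\rho_j$. All rows of the phase lie in $V=\operatorname{range}F_j$, so we may take $x\in V$. Give $V$ the Euclidean norm $\Gamma^{-1/p}(x^TF_jx)^{1/2}$. Its unit ball contains $K=\{x\in V:N_j(x)\le1\}$. Only the rows in $J=\{i\in I_j:\pi_i<1\}$ contribute error. For $i\in J$, the functional
\[
u_i(x)=(\rho/\pi_i)^{1/p}a_i^Tx=(\Gamma l_i)^{-1/p}a_i^Tx
\]
has norm at most $1$, by Lemma~\ref{lem:dom}(a).

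Let $Y=\sup_K|\sum_{i\in J}(w_i-1)\phi(a_i^Tx)|$, and write $Y_0$ for the case $\phi(t)=|t|^p$. The sampled set $S\subseteq J$ satisfies $\sum_{i\in S}|u_i(x)|^p\le\rho(1+Y_0)$ on $K$. Symmetrize, apply Lemma~\ref{lem:chain} given $S$, and then use the Cauchy--Schwarz and Jensen inequalities:
\[
\E Y\le\frac3\rho\,\E\sup_K\Big|\sum_{i\in S}g_i\phi(u_i(x))\Big|\le\alpha\sqrt{1+\E Y_0},\qquad\alpha=C_p'\sqrt{\frac{\ln(2+3d\Gamma\rho)}{\rho}}.
\]
Here $C_p'$ is three times the constant of Lemma~\ref{lem:chain}. A large constant in $\rho_j$ makes $\alpha$ as small a multiple of $\epsilon$ as we wish. The case $Y=Y_0$ then gives $\E Y_0\le3$, so $\E Y\le2\alpha$ for both choices of $\phi$.

On $K$, each summand of $Y$ is bounded by $|a_i^Tx|^p/\pi_i\le1/\rho$. The variances sum to at most $\sum_J|a_i^Tx|^{2p}/\pi_i\le1/\rho$. By Theorem~\ref{thm:tal} with $t=\ln(4j^2/\delta)$,
\[
Y\le C\big(2\alpha+\sqrt{t/\rho}+t/\rho\big)\le\epsilon/2
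\]
except with probability $\delta/(4j^2)$. Homogeneity and a union bound over $j$ and $\phi$ finish the proof.
\end{proof}

\subsection{\rf}\label{sec:rf}
We first check that $\mathcal G_i$ exists and can be drawn quickly. With $b=l_i^{1/2-1/p}a_i$,
\[
(M_i')^{\otimes p}-M_i^{\otimes p}=\sum_{s=1}^p(M_i')^{\otimes(s-1)}\otimes bb^T\otimes M_i^{\otimes(p-s)}\succeq0 .
\]
To draw a Gaussian whose covariance is the $s$-th term, take a standard Gaussian tensor of order $p-1$. Multiply each mode by a Cholesky factor of $M_i'$ or $M_i$, and insert $b$ as mode $s$. This costs $O_p(d^p+d^3)=O_p(d^p)$, which also bounds the other steps and the space.

\begin{lemma}\label{lem:inv}
We have $w_i\ge0$ and $\Pr[w_i\ne0]\le rl_i$. The error $\cE_j=\sum_{i\in I_j}(w_i-1)a_i^{\otimes p}$ of phase $j$ is a difference of two tensors, each with law $N(0,r^{-2}F_j^{\otimes p})$.
\end{lemma}
\begin{proof}
The scores, matrices and phases are deterministic. We show by induction that $\cZ\sim N(0,\Sigma_i)$ just before $w_i$ is chosen, where $\Sigma_i=r^{-2}M_i^{\otimes p}$. This holds for $i=1$.

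Suppose $l_i<1$. Then $v=a_i^{\otimes p}$ lies in the range of $\Sigma_i$, and
\[
\Sigma_i^\dagger v=r^2(M_i^\dagger a_i)^{\otimes p},\qquad v^T\Sigma_i^\dagger v=r^2(a_i^TM_i^\dagger a_i)^p=(rl_i)^2.
\]
So the algorithm performs the step of Lemma~\ref{lem:step}. Thus $w_i\ge0$, $\Pr[w_i\ne0]\le rl_i$, and adding $(w_i-1)v$ preserves the law of $\cZ$. If $l_i=1$, these three statements hold because $w_i=1$ and $r\ge1$. Adding $\mathcal G_i$ then changes the covariance to $r^{-2}(M_i')^{\otimes p}$. At a new phase, the factor $2^{-p/2}$ matches the halving of $M$. This completes the induction.

Let $\cZ_{\rm in}$ be the value of $\cZ$ at the start of phase $j$, after rescaling, and let $\cZ_{\rm out}$ be its value at the end. Then
\[
\cE_j=\cZ_{\rm out}-\Big(\cZ_{\rm in}+\sum_{i\in I_j}\mathcal G_i\Big).
\]
The first term has the stated law by the induction. The bracket is a sum of independent centered Gaussians whose covariances telescope to $r^{-2}F_j^{\otimes p}$.
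\end{proof}

\begin{lemma}\label{lem:tail}
If $\|Ax_s\|_p\le1$ for $s=1,\dots,p$, then $\Pr[|\cE(x_1,\dots,x_p)|>t]\le2\exp(-r^2t^2/(8\Gamma^2))$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:inv}, $\cE_j(x_1,\dots,x_p)$ is a sum of two centered Gaussians, each with standard deviation $r^{-1}\prod_s(x_s^TF_jx_s)^{1/2}$. Hence $\cE(x_1,\dots,x_p)=\sum_\nu\xi_\nu$ for centered Gaussians $\xi_\nu$, which may be dependent. By H\"older's inequality and Lemma~\ref{lem:dom}(b), their standard deviations $\sigma_\nu$ satisfy
\[
\sigma:=\sum_\nu\sigma_\nu\le\frac2r\prod_{s=1}^p\Big(\sum_j(x_s^TF_jx_s)^{p/2}\Big)^{1/p}\le\frac{2\Gamma}r .
\]
Omit the terms with $\sigma_\nu=0$. Convexity of the exponential gives
\[
\E e^{\lambda\sum_\nu\xi_\nu}\le\sum_\nu\frac{\sigma_\nu}\sigma\,\E e^{\lambda\sigma\xi_\nu/\sigma_\nu}=e^{\lambda^2\sigma^2/2},
\]
and the Chernoff bound applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rf}]
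By Lemmas~\ref{lem:inv} and~\ref{lem:sum}, the expected size is at most $2rdL$, which is the stated bound.

The form $\cE$ vanishes if any argument lies in $\ker A$. It is thus defined on $Q/(Q\cap\ker A)$, where $\|Ax\|_p$ is a norm. The unit ball of this space has a $\frac1{2p}$-net of size at most $(1+4p)^k\le(5p)^k$. By Lemma~\ref{lem:tail}, $|\cE|\le\epsilon/2$ on all $p$-tuples of net points, except with probability
\[
2(5p)^{pk}\exp\big(-r^2\epsilon^2/(32\Gamma^2)\big)\le\delta.
\]
Let $\Lambda$ be the supremum of $|\cE|$ over $p$-tuples from the unit ball. Replacing the arguments by net points one at a time gives $\Lambda\le\epsilon/2+p\cdot\Lambda/(2p)$. Hence $\Lambda\le\epsilon$.
\end{proof}

\subsection{Lower bounds}
Both parts of Theorem~\ref{thm:lb} use one block of rows that cannot be thinned.

\begin{lemma}\label{lem:block}
There are $c_0,c_1\in(0,1)$ and $C_1\ge1$, depending only on $p$, with the following property. Let $m\le d$ and $H$ be positive integers with $N=mH\le c_0d^p$. Then there are a matrix $B\in\R^{N\times d}$, whose rows $b_i$ have norm at most $3$, and $m$-dimensional subspaces $Q_1,\dots,Q_H$ such that:
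\begin{enumerate}
\item[(i)] $\|Bx\|_p^p\le C_1(m+Nd^{-p/2})$ for every unit vector $x$;
\item[(ii)] if $w\in\R^N$ has at most $N/8$ nonzero entries, then at least half of the $Q_\gamma$ contain a unit vector $x$ with $|\sum_i(w_i-1)(b_i^Tx)^p|\ge c_1\sqrt m$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Directions.} Split $[N]$ into $H$ groups of size $m$. For each group $\gamma$, independently choose a uniformly random orthonormal system $(v_i)_{i\in\gamma}$ in $\R^d$, and let $Q_\gamma$ be its span. Put
\[
z_\gamma=m^{-1/2}\sum_{i\in\gamma}v_i,\qquad u_i=z_\gamma+v_i\quad(i\in\gamma).
\]
Each $u_i$ has a uniform direction and a fixed length of at most $2$.

Let $U$ be obtained from a standard Gaussian $H\times d$ matrix $X$ by normalizing its rows. Then $\E[X\mid U]=\mu U$ with $\mu\ge\sqrt d/2$. Jensen's inequality and Theorem~\ref{thm:gauss}(c) give $\E\sup_{\|x\|=1}\|Ux\|_p^p\le C_p(1+Hd^{-p/2})$. The $u_i$ split into $m$ families, each containing one vector from every group. Applying the bound to each family gives
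\begin{equation}\label{eq:norm}
\E\sup_{\|x\|=1}\sum_i|u_i^Tx|^p\le C_p(m+Nd^{-p/2}).
\end{equation}

Define $G\in\R^{N\times N}$ by $G_{ij}=(u_j^Tz_\gamma)^{p-1}(u_j^Tv_i)$ for $i\in\gamma$, and let $D$ be its block diagonal part. Every block of $D$ equals $(1+m^{-1/2})^{p-1}(I+m^{-1/2}\mathbf1\mathbf1^T)$, so $D\succeq I$. If $i$ and $j$ are in different groups, independence and H\"older's inequality give $\E G_{ij}^2\le\E(u_j^Te_1)^{2p}\le4^p(2p-1)!!\,d^{-p}$. For small $c_0$ we therefore have $\E\|G-D\|_F^2\le N/100$. By Markov's inequality we can fix the directions so that $\|G-D\|_F^2\le N/32$ and the supremum in \eqref{eq:norm} is at most twice the bound there.

\emph{Lengths.} Consider $S,T\subseteq[N]$ with $|S|\le N/8$ and $|T|\ge N/2$. Let $G_T$ and $D_T$ consist of the rows indexed by $T$. Let $P$ be the orthogonal projection onto the complement of the span of the columns of $G_T$ indexed by $S$. We have three facts:
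\begin{itemize}
\item $\|D_Ty\|\ge\|y\|$ on the row space of $D_T$, which has dimension $|T|$, because $D_TD_T^T\succeq I$;
\item $\|(G-D)y\|\le\|y\|/2$ on a subspace of codimension at most $4\|G-D\|_F^2\le N/8$;
\item $PG_Ty=G_Ty$ on a subspace of codimension at most $|S|\le N/8$.
\end{itemize}
Intersecting these subspaces shows that $PG_T$ has $\nu\ge N/4$ singular values that are at least $1/2$. So $\|PG_Ty\|\ge\|\Pi y\|/2$ for all $y$, where $\Pi$ is an orthogonal projection of rank $\nu$.

Let $\lambda$ be uniform in $[1,2]^N$ and let $t=10^{-5}$. The density of $\lambda$ is at most $3^N$ times that of the Gaussian with mean $\frac32\mathbf1$ and identity covariance. The projection of this Gaussian by $\Pi$ has density at most $(2\pi)^{-\nu/2}$. A $\nu$-dimensional ball of radius $t\sqrt N$ has volume at most $(2\pi et^2N/\nu)^{\nu/2}$. Hence
\[
\Pr\big[\|\Pi\lambda\|\le t\sqrt N\big]\le3^N(4et^2)^{\nu/2}\le3^N(4t)^{N/4}<4^{-N}.
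\]
There are at most $4^N$ pairs $(S,T)$, so we can fix $\lambda$ such that
\begin{equation}\label{eq:far}
\|PG_T\lambda\|>t\sqrt N/2\quad\text{for all of them.}
\end{equation}
Set $b_i=\lambda_i^{1/p}u_i$. Then $\|b_i\|\le3$, and (i) holds.

\emph{Sparse weights.} Let $c_1=te^{-p}/2$, and suppose that (ii) fails for some $w$ with support $S$. Put $\xi_i=(w_i-1)\lambda_i$ and $\cE=\sum_i\xi_iu_i^{\otimes p}$. Let $T$ be the union of the groups $\gamma$ for which $|\cE(x,\dots,x)|<c_1\sqrt m$ on the unit sphere of $Q_\gamma$. Then $|T|\ge N/2$.

For such a group, the polarization inequality, whose constant is $p^p/p!\le e^p$, gives $|\cE(z_\gamma,\dots,z_\gamma,y)|\le e^pc_1\sqrt m$ for all unit $y\in Q_\gamma$. Now $(G\xi)_i=\cE(z_\gamma,\dots,z_\gamma,v_i)$, and the $v_i$ form an orthonormal basis of $Q_\gamma$. So $\sum_{i\in\gamma}(G\xi)_i^2\le t^2m/4$, and summing over the groups gives $\|G_T\xi\|\le t\sqrt N/2$. But $\xi+\lambda$ is supported on $S$, so $PG_T\xi=-PG_T\lambda$. This contradicts \eqref{eq:far}.
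\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\epsilon_p=c=c_1/(7C_1)$, and choose $d_p$ with $c_0d_p^{p/2}\ge1$. Put $m=\min\{k,\lfloor c^2/\epsilon^2\rfloor\}$. Then $\epsilon\sqrt m\le c$ and $\sqrt m=\Omega_p(\min\{\sqrt k,1/\epsilon\})$. Since $m\le k$, the guarantee of the algorithm applies to each $Q_\gamma$.

(a) Let $N^*=\min\{cd^{p/2}\sqrt m/\epsilon,\ c_0d^p\}$, which is at least $m$. Apply Lemma~\ref{lem:block} with $H=\lfloor N^*/m\rfloor$, so that $N\ge N^*/2$. For unit $x$, (i) gives $\epsilon\|Bx\|_p^p\le2cC_1\sqrt m<c_1\sqrt m$. By (ii), a coreset of $B$ of size at most $N/8$ violates \eqref{eq:con} on at least half of the $Q_\gamma$. The expected fraction of violated subspaces is at most $0.01$, so such a coreset is returned with probability at most $0.02$. The expected size is therefore at least $0.98N/8=\Omega_p(S_p(d,k,\epsilon))$.

(b) Apply Lemma~\ref{lem:block} with $H=\lfloor c_0d^{p/2}\rfloor$. Then $\|Bx\|_p^p\le2C_1m$ for unit $x$. Let $\eta=\epsilon\sqrt m/c\in[\epsilon,1]$ and $J=\lfloor\eta^{-1}\ln\kappa_0\rfloor$. The stream consists of the standard basis $e_1,\dots,e_d$, followed by the blocks
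\[
\big(\eta(1+\eta)^{j-1}\big)^{1/p}B,\qquad j=1,\dots,J.
\]
All nonzero singular values of all prefixes are at least $1$. We have $(1+\eta)^J\le\kappa_0$ and $NJ\le d^p\sqrt{\kappa_0}/\epsilon\le\kappa_0/10$. So $\|A\|^2\le1+9NJ\kappa_0\le\kappa_0^2$, and thus $\kappa\le\kappa_0$.

For $j\ge0$ and unit $x$, the prefix $A'$ containing $j$ blocks has $\|A'x\|_p^p\le2C_1m(1+\eta)^j$. Every prefix is itself a valid input. So for fixed $j\ge1$ and $\gamma$, with probability at least $0.98$, \eqref{eq:con} holds on $Q_\gamma$ both just before and just after block $j$. Earlier weights do not change, so we may subtract the two errors. The weights $w$ of block $j$ then satisfy, for every unit $x\in Q_\gamma$,
\[
\Big|\sum_i(w_i-1)(b_i^Tx)^p\Big|\le\frac{2C_1\epsilon m(2+\eta)}{\eta}\le6cC_1\sqrt m<c_1\sqrt m .
\]
As in (a), block $j$ keeps more than $N/8$ rows with probability at least $0.96$. The expected size is at least $0.12NJ=\Omega_p(d^{p/2}\sqrt m\,\epsilon^{-1}\log\kappa_0)$.
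\end{proof}

\section{Applications}\label{sec:app}
To learn a model with $k$ latent components, the method of \cite{AGHKT} applies a whitening matrix $W\in\R^{d\times k}$ to each mode of the moment tensor and then runs power iteration. Its error is controlled by the spectral norm of the perturbation of the whitened tensor. The matrix $W$ is known only when the stream ends. Theorem~\ref{thm:rf} allows this, since the algorithm never sees $Q$.

\begin{corollary}
Let $W\in\R^{d\times k}$ depend on $A$ in any way, but not on the random choices of \rf. Suppose that $\frac1n\|AWy\|_p^p\le\beta$ for all unit $y$, and let $0<\eta<\beta$. With $\epsilon=\eta/\beta$ and $\delta=0.01$, the algorithm keeps $O_p(d^{p/2}\sqrt k\,\beta L/\eta)$ rows in expectation, and with probability at least $0.99$,
\[
\sup_{\|y\|=1}\Big|\frac1n\sum_i(w_i-1)(a_i^TWy)^p\Big|\le\eta .
\]
\end{corollary}
\begin{proof}
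Apply Theorem~\ref{thm:rf} to a $k$-dimensional subspace containing the columns of $W$.
\end{proof}
For third moments this is $O(d^{3/2}\sqrt k\,\beta L/\eta)$ rows. The corresponding online bound in \cite{CCDS} is $\tilde O(n^{1/12}d^{7/4}k^{5/4}\beta^2/\eta^2)$.

\section{Conclusion}
For $\epsilon\le k^{-1/2}$, in the range of Theorem~\ref{thm:lb}, the optimal size of an online coreset for tensor contraction is $\Theta_p(d^{p/2}\sqrt k\,\epsilon^{-1}\log\kappa)$. Three questions remain open. For $\epsilon>k^{-1/2}$, our bounds differ by a factor $O(\log(dL))$ online, and by $O(\log d)$ offline when $p$ is odd. Our lower bounds concern reweighted input rows, so general linear embeddings for even $p$ might be smaller. Finally, \rf\ stores a full tensor, and we do not know whether the same size can be reached online in much less than $d^p$ space.

\end{document}
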